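\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\def\indep{{\,\perp\!\!\!\perp\,}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{A Short Proof of Efficiency for Transported\\ Principal Causal Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effect of treatment among compliers in a target population can be estimated by combining a randomized trial with covariate data from that population. Clark, Rott, Hodges and Huling gave an estimator of this effect and showed that it attains the nonparametric efficiency bound when three products of nuisance errors are small. In this paper, we give a short, self-contained proof of their theorem. We view the estimator as one doubly robust correction placed inside another, so that its exact conditional bias takes two lines to compute. Applied to estimated nuisance functions, this bias formula gives the asymptotic expansion. Applied to a perturbed distribution, it gives the efficient influence function, with no decomposition of scores. The argument treats both arms at once and also covers one-sided noncompliance.

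\medskip
\noindent\textbf{Keywords:} efficient influence function, mixed bias, multiple robustness, principal stratification, transportability
\end{abstract}

\section{Introduction}\label{sec:intro}

Participants in a randomized trial may differ from the patients for whom a treatment is intended, and some do not take the treatment assigned to them. \citet{clark} address both difficulties by targeting the average effect among members of a target population who would comply with either assignment. Their work joins the principal stratification of \citet{frangakis}, as developed under principal ignorability by \citet{ding} and \citet{jiang}, to methods for transporting trial results \citep{dahabreh,zeng}.

Their estimator uses three groups of nuisance functions: participation and treatment probabilities, principal scores, and outcome means. Their main result, Theorem 6, states that its error is a sample average of the efficient influence function (EIF), up to a negligible term and products of errors from \emph{different} groups. The absence of squared errors lets an accurate fit in one group compensate for a slow fit in another. It is also why a generic second-order Taylor bound does not prove the theorem.

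The original proof, which is the only one we know, takes twelve lemmas beyond identification. It first verifies the EIF by factoring the score of a submodel and matching the factors with the terms of a pathwise derivative. It then computes the bias of the numerator and denominator separately, splitting the numerator for one arm into seven products. Derivative rules for influence functions \citep{kennedy_review} produce a candidate EIF more quickly, but they leave the bias to be computed.

We replace both calculations with one. The summand in the estimator's denominator is a doubly robust proxy for the unobserved indicator of being a complier in the target population. Each summand in the numerator is the usual doubly robust expression for a subgroup total, with this proxy in place of the subgroup indicator. If the proxy is left intact, the bias of the numerator is a multiple of the bias of the denominator plus a single product. This formula holds at each covariate value and under every distribution, so it also determines the pathwise derivative.

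Several ingredients come from earlier work. Observable proxies for the complier indicator go back to \citet{abadie}. Our form of the numerator regroups the expression with which \citet{clark}, following \citet{jiang}, begin their consistency proof. The product form of the bias of an augmented weighting estimator \citep{robins} is classical. \citet{rotnitzky} study it as the mixed bias property, and \citet{chernozhukov} give a recursive version for nested regressions. \citet{zhang} give product bounds, conditional on covariates, for the bias of principal effect estimators within a single population. The passage from a second-order remainder to an EIF appears in Lemma 2 of \citet{kennedy_density}, and our treatment of sample splitting is that of Lemma 2 of \citet{kennedy_sharp}. Our contribution is the nested bias formula for the transported estimator and the resulting proof, which does not rely on any of these results.

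Section \ref{sec:estimands} sets notation and Section \ref{sec:identification} reviews identification. Section \ref{sec:estimation} states the bias formula and its consequences, including the main result, Theorem \ref{thm:main}. Section \ref{sec:discussion} discusses the scope of the argument. All proofs are in the Supplementary Material that follows it.

\section{Defining Target Estimands}\label{sec:estimands}

\subsection{Compliers in a Target Population}

We observe $n$ independent copies of $Z=(X,R,RA,RC,RY)$ with law $P$. Here $X$ denotes baseline covariates, and $R$ equals $1$ in the trial and $0$ in the target population. Binary assignment $A$, binary treatment receipt $C$, and the outcome $Y$ are recorded only in the trial. Let $C(a)$ and $Y(a)$ be the potential values under assignment $a\in\{0,1\}$, and write $U=c_1c_0$ when $C(1)=c_1$ and $C(0)=c_0$. The estimand is
\[
\tau=E[Y(1)-Y(0)\mid R=0,\,U=10],
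\]
where the potential outcomes are integrable and the conditioning event has positive probability.

We write $\Pn f$ for the sample average of $f(Z)$, $Pf=\int f\,dP$, and $\|f\|=(Pf^2)^{1/2}$. For an estimated function $\hat f$, these integrals hold the training sample fixed.

\subsection{Notation Common to Both Arms}

The two arms become symmetric if we record adherence instead of receipt. Let $I_a=R\,\one(A=a)$ and, for trial participants, $S=\one(C=A)$. Suppressing the argument $X$, define
\begin{gather*}
\rho=E(R\mid X),\qquad \pi=E(A\mid X,R=1),\\
s_a=E(S\mid X,I_a=1),\qquad m_a=E(Y\mid X,I_aS=1),
\end{gather*}
and collect these in $\eta=(\rho,\pi,s_0,s_1,m_0,m_1)$. With $\pi_1=\pi$ and $\pi_0=1-\pi$, put
\[
q=1-\rho,\qquad g_a=\rho\pi_a=E(I_a\mid X),\qquad e=s_0+s_1-1.
\]
In the notation of \citet{clark}, $s_1=p_1$, $s_0=1-p_0$, $m_a=\mu_{aa}$, and $e=e_{10}$. Throughout, $\rho$, $\pi_a$, and $s_a$ are positive almost surely, as they must be for $m_a$ and the EIF to be defined. They need not be bounded away from zero.

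\section{Identification in the Target Population}\label{sec:identification}

\subsection{Identification Assumptions}

We use the six assumptions of \citet{clark}. An equality of conditional means is required only where both conditioning events have positive probability given $X$.

\begin{assumption}[Consistency]\label{a:cons}
In the trial, $Y=Y(A)$ and $C=C(A)$.
\end{assumption}
\begin{assumption}[Treatment Ignorability]\label{a:ign}
$A\indep (Y(0),Y(1),U)\mid X,R=1$.
\end{assumption}
\begin{assumption}[Monotonicity]\label{a:mono}
$U\neq 01$.
\end{assumption}
\begin{assumption}[Principal Ignorability]\label{a:pi}
For $a=0,1$,
\[E[Y(a)\mid X,R=1,U=10]=E[Y(a)\mid X,R=1,U=aa].\]
\end{assumption}
\begin{assumption}[Stratum Exchangeability]\label{a:strat}
$R\indep U\mid X$.
\end{assumption}
\begin{assumption}[Mean Exchangeability]\label{a:mean}
For $a=0,1$ and each stratum $u$,
\[E[Y(a)\mid X,R=0,U=u]=E[Y(a)\mid X,R=1,U=u].\]
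\end{assumption}

The first four assumptions identify the proportion and mean outcomes of compliers in the trial, given $X$. The last two carry these quantities to the target population.

\subsection{Identification of the Transported Effect}

Define the observed-data parameters
\[
D=E(qe),\qquad N_a=E(qe\,m_a),\qquad \psi_a=N_a/D,\qquad \psi=\psi_1-\psi_0.
\]

\begin{theorem}[Identification]\label{thm:id}
Under Assumptions \ref{a:cons}--\ref{a:mean}, $D=\Pr(R=0,U=10)>0$ and $\tau=\psi$.
\end{theorem}

This is Theorem 1 of \citet{clark}, and we include a condensed form of their argument for completeness. It is the only place where the causal assumptions are used.

\section{Estimation and Efficiency Theory}\label{sec:estimation}

\subsection{The Estimator and Its Conditional Bias}

Introduce the weights $w_a=q/g_a$ and $v_a=qe/(g_as_a)$, and let
\begin{align}
\lambda&=(1-R)\,e+\sum_{a=0}^1 I_a\,w_a\,(S-s_a),\label{eq:lambda}\\
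\phi_a&=\lambda\,m_a+I_aS\,v_a\,(Y-m_a).\label{eq:phi}
\end{align}
Each line multiplies a prediction by a group indicator and adds weighted residuals. In \eqref{eq:lambda} the group is the target population. In \eqref{eq:phi} it is the compliers in that population, with $\lambda$ standing in for their indicator.

A \emph{working value} $\bar\eta$ is any vector of functions of $X$ whose first four entries lie in $[0,1]$, with $\bar\rho,\bar\pi_a,\bar s_a>0$. A bar, hat, or tilde on another symbol means that it is computed from $\bar\eta$, $\hat\eta$, or $\tilde\eta$ instead of $\eta$. Given an estimated working value $\hat\eta$, the estimator is
\[
\hat\tau=\frac{\Pn(\hat\phi_1-\hat\phi_0)}{\Pn\hat\lambda}.
\]
Section \ref{s:same} checks that $\lambda$, $\phi_a$, and $\hat\tau$ are exactly the $\lambda_{10}$, $\phi^0_{a,10}$, and $\hat\tau_{\mathrm{EIF}}$ of \citet{clark}.

For $k\geq1$, call $\bar\eta$ \emph{$k$-bounded at $x$} if $\bar\rho,\bar\pi_a,\bar s_a\geq 1/k$ and $|\bar m_a|\leq k$ at $x$, for $a=0,1$. Denote the pointwise errors in the three groups of nuisance functions by
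\[
\alpha=|\bar\rho-\rho|+|\bar\pi-\pi|,\qquad
\beta=\sum_a|\bar s_a-s_a|,\qquad
\gamma=\sum_a|\bar m_a-m_a|.
\]

\begin{theorem}[Conditional Bias]\label{thm:bias}
We have $E(\lambda\mid X)=qe$ and $E(\phi_a\mid X)=qe\,m_a$. For every working value $\bar\eta$,
\begin{align}
E(\bar\lambda-\lambda\mid X)&=\sum_a(g_a\bar w_a-q)(s_a-\bar s_a),\label{eq:bias1}\\
E(\bar\phi_a-\phi_a\mid X)&=\bar m_a\,E(\bar\lambda-\lambda\mid X)+(g_as_a\bar v_a-qe)(m_a-\bar m_a).\label{eq:bias2}
\end{align}
Consequently, wherever $\bar\eta$ is $k$-bounded,
\begin{equation}\label{eq:bound}
|E(\bar f-f\mid X)|\leq 2k^3(\alpha\beta+\beta\gamma+\gamma\alpha)
\qquad\text{for } f\in\{\lambda,\phi_0,\phi_1\}.
\end{equation}
\end{theorem}

The first weight involves only $(\rho,\pi)$, so \eqref{eq:bias1} contributes $\alpha\beta$. The second also involves $(s_0,s_1)$, so \eqref{eq:bias2} adds $(\alpha+\beta)\gamma$. No weight depends on the regression whose residual it multiplies, which explains why no squared error appears.

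\subsection{Efficient Influence Function}

Let $L^2_0(P)$ be the space of mean-zero, finite-variance functions of $Z$. We use the standard definition \citep[Section 25.3]{vdv}: $\varphi\in L^2_0(P)$ is the nonparametric EIF of $\psi$ if
\begin{equation}\label{eq:path}
\frac{d}{dt}\psi(P_t)\Big|_{t=0}=P(\varphi h)
\end{equation}
along smooth submodels $P_t$ through $P$ whose scores $h$ form a dense linear subspace of $L^2_0(P)$. The efficiency bound is the supremum of their Cram\'er--Rao bounds $\{P(\varphi h)\}^2/Ph^2$, which equals $P\varphi^2$ by Cauchy--Schwarz and density. Density also shows that any larger family of submodels along which $\psi$ has a gradient yields the same $\varphi$ and the same bound.

As in \citet{clark}, who work in $L^2_0(P)$, we take $\lambda$, $\phi_0$, and $\phi_1$ to have finite variance in Theorems \ref{thm:eif} and \ref{thm:main}.

\begin{theorem}[Efficient Influence Functions]\label{thm:eif}
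If $D>0$, the EIF of $\psi_a$ is $(\phi_a-\psi_a\lambda)/D$, and that of $\psi$ is
\[
\varphi=\frac{\phi_1-\phi_0-\psi\lambda}{D}.
\]
\end{theorem}

This is Theorem 4 of \citet{clark}. We obtain it from Theorem \ref{thm:bias} by treating $P_t$ as the truth and the nuisance functions of $P$ as a slightly wrong working value.

\subsection{Asymptotic Results}

\begin{theorem}[Asymptotic Expansion and Efficiency]\label{thm:main}
Let Assumptions \ref{a:cons}--\ref{a:mean} hold and $\|m_a\|<\infty$ for $a=0,1$. Suppose $\hat\eta$ is computed from an independent sample and is $k$-bounded on the support of $X$, for some $k$ not depending on $n$. Suppose also that $\|\hat f-f\|=o_p(1)$ for $f\in\{\lambda,\phi_0,\phi_1\}$. Put
\[
\alpha_n=\|\hat\rho-\rho\|+\|\hat\pi-\pi\|,\qquad
\beta_n=\sum_a\|\hat s_a-s_a\|,\qquad
\gamma_n=\sum_a\|\hat m_a-m_a\|,
\]
and $r_n=\beta_n\gamma_n+\gamma_n\alpha_n+\alpha_n\beta_n$. Then
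\begin{equation}\label{eq:main}
\hat\tau-\tau=\Pn\varphi+O_p(r_n)+o_p(n^{-1/2}).
\end{equation}
If $r_n=o_p(n^{-1/2})$, then $\hat\tau-\tau=\Pn\varphi+o_p(n^{-1/2})$, and $\sqrt n(\hat\tau-\tau)$ converges in distribution to $N(0,P\varphi^2)$, whose variance is the nonparametric efficiency bound.
\end{theorem}

Theorem \ref{thm:main} contains Theorem 6 of \citet{clark}. The three terms of $r_n$ are their $R^1_n$, $R^2_n$, and $R^3_n$, with the outcome errors summed over the two arms. They keep every estimated probability in $(\delta,1-\delta)$ and bound the true and estimated outcome means by a constant, so we may take $k$ to be the larger of that constant and $1/\delta$. Finite variance is automatic here when $E(RY^2)<\infty$, since then $\|\hat f\|<\infty$, and $\|\hat f-f\|=o_p(1)$ forces $\|f\|<\infty$.

The bias formula also gives consistency when one group of nuisance functions is misspecified.

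\begin{theorem}[Triple Robustness]\label{thm:cons}
Let Assumptions \ref{a:cons}--\ref{a:mean} hold. Suppose $\hat\eta$ is computed from an independent sample, with $\hat\rho,\hat\pi_a,\hat s_a\geq1/k$ and $|\hat m_a|\leq M$ for a fixed $k$ and a fixed integrable function $M(X)$. Suppose $\hat\eta(x)$ converges in probability to a nonrandom $\tilde\eta(x)$ for each $x$. If $\tilde\eta$ agrees with $\eta$ in at least two of the groups $(\rho,\pi)$, $(s_0,s_1)$, and $(m_0,m_1)$, then $\hat\tau\to\tau$ in probability.
\end{theorem}

This corresponds to Theorem 5 of \citet{clark}, whose statement omits the envelope $M$. The bounds in their Theorem 6 supply one, and an example in Section \ref{s:cons} shows that the condition cannot simply be dropped. Theorem \ref{thm:main} does not depend on Theorem \ref{thm:cons}.

\section{Discussion}\label{sec:discussion}

The EIF, the product rates, and triple robustness all follow from inequality \eqref{eq:bound}. Its right side is $O(t^2)$ along a submodel, has expectation at most $2k^3r_n$ at the estimated nuisance functions, and vanishes when two groups are correct.

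The proof also shows which bounds matter. Only the estimated probabilities that appear in denominators need to stay away from zero, so the lower bounds on $\hat p_0$, $1-\hat p_1$, and $1-\hat\rho$ in the original statement can be removed. In particular, Theorem \ref{thm:main} allows $p_0=\hat p_0=0$. It therefore applies directly to one-sided noncompliance, the setting of the hotspotting analysis in \citet{clark}.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Organization of the Proofs}

Sections \ref{s:id}, \ref{s:bias}, \ref{s:eif}, and \ref{s:main} prove Theorems \ref{thm:id}--\ref{thm:main} in order. Section \ref{s:cons} proves Theorem \ref{thm:cons}, and Section \ref{s:same} matches our formulas with the original ones.

\section{Identification}\label{s:id}

\begin{proof}[Proof of Theorem \ref{thm:id}]
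By Assumptions \ref{a:cons} and \ref{a:ign},
\[
s_a=\Pr\{C(a)=a\mid X,R=1\},\qquad m_a=E[Y(a)\mid X,R=1,C(a)=a].
\]
The event $\{C(a)=a\}$ is $\{U\in\{10,aa\}\}$. The two events for $a=0,1$ intersect in $\{U=10\}$, and by Assumption \ref{a:mono} their union has probability one. Hence $\Pr(U=10\mid X,R=1)=s_0+s_1-1=e$, and Assumption \ref{a:strat} gives $\Pr(R=0,U=10\mid X)=qe$. Where $qe>0$, Assumptions \ref{a:mean} and \ref{a:pi} give, in turn,
\[
E[Y(a)\mid X,R=0,U=10]=E[Y(a)\mid X,R=1,U=10]=m_a.
\]
Averaging over $X$ yields $\Pr(R=0,U=10)=D$ and $E[Y(a)\one(R=0,U=10)]=N_a$, so $\tau=(N_1-N_0)/D$.
\end{proof}

\section{Conditional Bias}\label{s:bias}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Given $X$, the variables $1-R$, $I_a$, $I_aS$, and $I_aSY$ have means $q$, $g_a$, $g_as_a$, and $g_as_am_a$. Therefore
\begin{align*}
E(\bar\lambda\mid X)&=q\bar e+\sum_a g_a\bar w_a(s_a-\bar s_a),\\
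E(\bar\phi_a\mid X)&=\bar m_aE(\bar\lambda\mid X)+g_as_a\bar v_a(m_a-\bar m_a).
\end{align*}
At $\bar\eta=\eta$ these equal $qe$ and $qe\,m_a$. Subtracting
\[
qe=q\bar e+\sum_a q(s_a-\bar s_a)\qquad\text{and}\qquad qe\,m_a=\bar m_a\,qe+qe\,(m_a-\bar m_a)
\]
gives \eqref{eq:bias1} and \eqref{eq:bias2}.

Where $\bar\eta$ is $k$-bounded, $|\bar w_a|\leq k^2$ and $|\bar v_a|\leq k^3$. A product of numbers in $[-1,1]$ changes by at most the sum of the absolute changes in its factors. Since $\bar g_a\bar w_a=\bar q$ and $\bar g_a\bar s_a\bar v_a=\bar q\bar e$, it follows that
\begin{align*}
|g_a\bar w_a-q|&=|(g_a-\bar g_a)\bar w_a+(\bar q-q)|\leq 2k^2\alpha,\\
|g_as_a\bar v_a-qe|&=|(g_as_a-\bar g_a\bar s_a)\bar v_a+(\bar q\bar e-qe)|\leq 2k^3(\alpha+\beta).
\end{align*}
In absolute value, \eqref{eq:bias1} is thus at most $2k^2\alpha\beta$, and \eqref{eq:bias2} is at most $2k^3\alpha\beta+2k^3(\alpha+\beta)\gamma$.
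\end{proof}

\section{EIF Derivation}\label{s:eif}

\begin{proof}[Proof of Theorem \ref{thm:eif}]
Let $\mathcal X_k$ be the set of $x$ at which the true $\eta$ is $k$-bounded, and let $\Omega_k=\{X\in\mathcal X_k,\ |RY|\leq k\}$. These events increase to an event of probability one. We take as scores the bounded, mean-zero functions $h$ that vanish outside some $\Omega_k$. They form a dense linear subspace of $L^2_0(P)$: for $u\in L^2_0(P)$ and $u_k=u\,\one_{\Omega_k}\one(|u|\leq k)$, the scores $u_k-\one_{\Omega_k}Pu_k/P(\Omega_k)$ converge to $u$.

Fix such an $h$ and $k$, and let $dP_t=(1+th)\,dP$ for $|t|\sup|h|\leq1/2$. This submodel has score $h$, and $P_t$ has the same null sets as $P$. Each entry of $\eta$ has the form $\nu=E(V\mid X,G)$, for an event $G$ and a variable $V\in\{R,A,S,Y\}$ observed on $G$. By Bayes' rule its value $\nu_t$ under $P_t$ satisfies
\[
|\nu_t-\nu|=\left|\frac{t\,E\{(V-\nu)h\mid X,G\}}{1+t\,E(h\mid X,G)}\right|
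\leq 4k\,|t|\sup|h|\;\one(X\in\mathcal X_k),
\]
because $|V-\nu|\leq 2k$ on $G\cap\Omega_k$ and $h=0$ outside $\Omega_k$.

Now apply Theorem \ref{thm:bias} to the law $P_t$, with working value $\eta$. The conditional bias is zero outside $\mathcal X_k$, where the working value is correct. On $\mathcal X_k$ it is $O(t^2)$ uniformly, by \eqref{eq:bound}. Integrating under $P_t$ gives
\begin{align*}
D(P_t)&=P_t\lambda+O(t^2)=D+tP(\lambda h)+O(t^2),\\
N_a(P_t)&=P_t\phi_a+O(t^2)=N_a+tP(\phi_ah)+O(t^2).
\end{align*}
By the quotient rule, $\psi_a(P_t)$ has derivative $P\{(\phi_a-\psi_a\lambda)h\}/D$ at zero. Also $P(\phi_a-\psi_a\lambda)=N_a-\psi_aD=0$. This proves the claim for $\psi_a$, and subtraction proves it for $\psi$.
\end{proof}

\noindent\emph{Remark.} The sets $\Omega_k$ serve only to justify passing to the limit. \citet{clark} instead take an arbitrary smooth submodel and differentiate under the integral sign. Whenever that is permitted, our argument gives \eqref{eq:path} for that submodel too. With $P_t$ as the truth and $\eta$ as the working value, every term of \eqref{eq:bias1} and \eqref{eq:bias2} contains two factors that vanish at $t=0$, and so has derivative zero there.

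\section{Proofs of Asymptotic Results}

\subsection{Expansion and Efficiency}\label{s:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $f\in\{\lambda,\phi_0,\phi_1\}$, write
\[
\Pn\hat f=\Pn f+(\Pn-P)(\hat f-f)+P(\hat f-f).
\]
Given the training sample, the middle term has mean zero and variance at most $\|\hat f-f\|^2/n$. By Chebyshev's inequality, its absolute value exceeds $\epsilon n^{-1/2}$ with probability at most $E\min\{1,\|\hat f-f\|^2/\epsilon^2\}$, which tends to zero for each $\epsilon>0$. The middle term is therefore $o_p(n^{-1/2})$.

For the last term, \eqref{eq:bound} and Cauchy--Schwarz give $|P(\hat f-f)|\leq2k^3r_n$. We also have $|P(\hat f-f)|\leq\|\hat f-f\|=o_p(1)$, so $\Pn\hat\lambda=D+o_p(1)$ by the law of large numbers. Hence
\[
\hat\tau-\psi=\frac{\Pn(\hat\phi_1-\hat\phi_0-\psi\hat\lambda)}{\Pn\hat\lambda}
=\frac{D\,\Pn\varphi+O_p(r_n)+o_p(n^{-1/2})}{D+o_p(1)}.
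\]
Since $\Pn\varphi=O_p(n^{-1/2})$, and $\psi=\tau$ by Theorem \ref{thm:id}, this is \eqref{eq:main}. When $r_n=o_p(n^{-1/2})$, the central limit theorem gives the limit $N(0,P\varphi^2)$, and $P\varphi^2$ is the efficiency bound by Theorem \ref{thm:eif}.
\end{proof}

\subsection{Triple Robustness}\label{s:cons}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Let $f\in\{\lambda,\phi_0,\phi_1\}$. Both $|\hat f|$ and $|\tilde f|$ are at most a fixed multiple of the integrable function $1+M(X)+|RY|$, and $\hat f(z)\to\tilde f(z)$ in probability for each $z$. Independence of the training sample and dominated convergence give
\[
E|\Pn(\hat f-\tilde f)|\leq\int E|\hat f(z)-\tilde f(z)|\,dP(z)\to0,
\]
so $\Pn\hat f\to P\tilde f$ in probability. For the working value $\tilde\eta$, two of $\alpha,\beta,\gamma$ vanish. Applying \eqref{eq:bound} at each $x$, with $\max\{k,M(x)\}$ in place of $k$, gives $E(\tilde f\mid X)=E(f\mid X)$. Thus $P\tilde\lambda=D$ and $P\tilde\phi_a=N_a$, and $\hat\tau\to\psi=\tau$ in probability.
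\end{proof}

\noindent\emph{Example.} Pointwise convergence without an envelope is not enough. Let $X$ be uniform on $[0,1]$, $\rho=\pi=1/2$, $s_0=s_1=3/4$, and $Y(0)=Y(1)=0$, so that $D=1/4$ and $\tau=0$. Take $\hat\rho=2/3$ and $\hat m_1(x)=\sqrt n\,\one(0<x<n^{-1/2})$, with the other entries of $\hat\eta$ correct. Then $(\hat s_0,\hat s_1)$ and $(\hat m_0,\hat m_1)$ converge to the truth at every $x$. However, \eqref{eq:bias1} and \eqref{eq:bias2} give $P\hat\lambda=1/4$ and $P\hat\phi_1=1/8$, while $\hat\phi_0=0$. The variances of $\Pn\hat\lambda$ and $\Pn\hat\phi_1$ are $O(n^{-1/2})$, so $\hat\tau\to1/2$ in probability.

\section{Agreement with the Original Estimator}\label{s:same}

Put
\[
T_a=s_a+\frac{I_a(S-s_a)}{g_a},\qquad T^Y_a=s_am_a+\frac{I_a(SY-s_am_a)}{g_a}.
\]
The building blocks in Section 4.2 of \citet{clark} are
\begin{gather*}
\psi_{C_{1,1}}=1-\psi_{1-C_{1,1}}=T_1,\qquad \psi_{1-C_{0,1}}=1-\psi_{C_{0,1}}=T_0,\\
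\psi_{Y_{1,1}C_{1,1}}=T^Y_1,\qquad \psi_{Y_{0,1}(1-C_{0,1})}=T^Y_0,\qquad \psi_{1-R}=1-R-q.
\end{gather*}
Their definitions therefore read
\begin{align*}
\lambda_{10}&=q(T_0+T_1-1)+e(1-R-q),\\
\phi^0_{a,10}&=\frac{qe}{s_a}T^Y_a-qm_a\Big\{1-T_{1-a}-\frac{1-s_{1-a}}{s_a}T_a\Big\}+e(1-R-q)m_a.
\end{align*}
Substituting $T_a$ in the first line gives \eqref{eq:lambda}. In the second, $(1-s_{1-a})/s_a=1-e/s_a$, so
\[
\phi^0_{a,10}=m_a\lambda_{10}+\frac{qe}{s_a}(T^Y_a-m_aT_a)=m_a\lambda+I_aS\,v_a(Y-m_a),
\]
which is \eqref{eq:phi}. These are algebraic identities in $\eta$. They hold equally at $\hat\eta$, and hence $\hat\tau=\hat\tau_{\mathrm{EIF}}$.

\end{document}
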